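# Separating population growth from multiple mergers in coalescents that come down from infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Population growth and multiple mergers both inflate the number of rare variants. The known results that tell them apart from the Site Frequency Spectrum (SFS) concern parametric families of coalescents. This article treats the problem non-parametrically. Consider any Λ-coalescent that comes down from infinity and has no atom at 1, and a bounded, piecewise continuous effective population size $N$. As the sample size $m$ grows, $m$ times the ratio of the last entry to the first entry of the expected unfolded SFS converges to $\rho=\mathbb E[N(T)]/N(0)$, where $T$ is the age of the most recent common ancestor of the population. Hence no monotone, non-constant history can be imitated, at all sample sizes, by a constant-size Λ-coalescent without an atom at 1. Under exponential growth, the SFS determines the growth rate (in units of the mutation rate) within a factor 4/3, with Λ unknown. These results extend to the usual diploid models. We also prove a converse, for a class of measures close to the Kingman coalescent and slowly varying histories: the SFS is exactly that of a constant-size Λ-coalescent if and only if $\rho\le1$, and growth then appears as an atom at 1. Finally, the Kingman coalescent with exponential growth has the SFS of no constant-size Λ-coalescent, but it has the SFS of a constant-size Ξ-coalescent.

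## 1 Introduction

An excess of rare variants has two standard explanations. The population may have grown, or its genealogy may contain multiple mergers, as in the Λ-coalescents of Pitman [1999] and Sagitov [1999]. Demographic inference usually excludes the second explanation by assumption. Non-parametric inference of Λ [Koskela et al., 2018, Miró Pina et al., 2023] excludes the first. In particular, Miró Pina et al. [2023] recover the merger rates from the SFS by solving a linear system that is valid at constant size. Since Λ ranges over an infinite-dimensional set, one may fear that a well-chosen Λ can absorb any amount of growth.

Whether the SFS separates the two effects was asked by Eldon et al. [2015]. They answered by simulation for Beta and Dirac coalescents (see also Koskela [2018]). Spence et al. [2016] proved that four sequences suffice to distinguish these two families from the Kingman coalescent with exponential growth. They also obtained identifiability results for the history when the coalescent is known, and asked what remains true when both vary. Parametric joint fits were carried out by Matuszewski et al. [2018] and Freund et al. [2023]. On the negative side, the SFS does not determine an arbitrary history even under the Kingman coalescent [Myers et al., 2008], and Schweinsberg [2010] showed that a time-changed Kingman coalescent can reproduce the rare-allele asymptotics of a Beta-coalescent.

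In this work we show that the two ends of the SFS are tied together by a relation that does not involve Λ. Suppose that the coalescent comes down from infinity and that no single event replaces the whole population. Then the number of singletons is proportional to the present population size. The number of mutations carried by all individuals but one is proportional to the size at the most recent common ancestor. The unknown measure enters both constants of proportionality through the same factor, which cancels in the ratio (Theorem 2.1). This detects every monotone change of size, and it locates an exponential growth rate within a factor 4/3 (Theorem 2.3).

We then ask whether the rest of the spectrum gives another way to detect a change of size. Near the Kingman coalescent it does not. Solving the linear system for all sample sizes at once, we show that a slowly varying history can be absorbed into Λ, except for the one number given by the ratio (Theorem 2.5). Last, we answer the question of Eldon et al. [2015] for the expected SFS with no restriction on the competing coalescent (Theorem 2.6).

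Several ingredients have precedents. At constant size, the asymptotics of the singletons are due to Berestycki et al. [2014] and Diehl and Kersting [2019]. The link between the last entry of the SFS and the tree depth is in Spence et al. [2016], and the increments of the depth were studied by Hénard [2015]. Both ends of the spectrum are known for the Kingman coalescent with varying size [Griffiths and Tavaré, 1998] and for the Bolthausen-Sznitman coalescent [Neher and Hallatschek, 2013]. To our knowledge, they have not been combined to eliminate Λ.

### Summary of the method

Given polarized SNP matrices of $m$ individuals at $n$ independent loci, one proceeds as follows.

1. Average the SFS over the loci, obtaining $(\bar M_1,\dots,\bar M_{m-1})$.
2. Compute $\hat\rho=(m-1)\bar M_{m-1}/\bar M_1$. Under the assumptions of Proposition 2.4, its limit is 1 at constant size, less than 1 under growth, and greater than 1 under decline.
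3. Estimate the depth of the tree by $\hat D=m^{-1}\sum_i i\bar M_i$.
4. For exponential growth, report the interval from $\log(1/\hat\rho)/\hat D$ to $\frac43\log(1/\hat\rho)/\hat D$.

## 2 Results

The main notations are collected in Table 1.

| Symbol | Meaning |
|---|---|
| $m$, $n$ | sample size, number of independent loci |
| $Q_{m,l}$ | rate at which the number of blocks jumps from $m$ to $l$ |
| $\gamma_m$ | rate of decrease of the number of blocks |
| $N$, $\zeta$ | population size in real time, in coalescent time |
| $\tau_m$, $\tau$ | depth in coalescent time (sample, population) |
| $T_m$, $T$ | depth in real time (sample, population) |
| $D_m$, $D_\infty$ | $\mathbb E[T_m]$, $\mathbb E[T]$ |
| $\rho$ | $\mathbb E[N(T)]$, with $N(0)=1$ |
| $\xi_{m,i}$ | expected SFS |

Table 1: Main notations

### 2.1 The model

An exchangeable coalescent, or Ξ-coalescent, $(\Pi(s))_{s\ge0}$ is described by a number $a\ge0$ and a measure $\nu$, not both zero [Schweinsberg, 2000]. The measure $\nu$ is defined on the non-zero sequences $x_1\ge x_2\ge\dots\ge0$ with $|x|:=\sum x_i\le1$, and satisfies $\int\sum x_i^2\,\nu(dx)<\infty$. Each pair of blocks merges at rate $a$. In addition, at rate $\nu(dx)$, each block independently joins group $i$ with probability $x_i$, and each group merges. The Λ-coalescents are the case $x_2=0$, with $a=\Lambda(\{0\})$ and $\nu(dy)=y^{-2}\Lambda(dy)$ on $(0,1]$.

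Let $B_m(s)$ be the number of blocks of $\Pi(s)$ restricted to $[m]=\{1,\dots,m\}$, and let $Q_{m,l}$ be the jump rates of this chain. Set
$$\gamma_m=\sum_{l<m}(m-l)Q_{m,l},\qquad \tau_m=\inf\{s:B_m(s)=1\},\qquad \tau=\sup_m\tau_m .$$
Define $\Lambda^*(dy)=y^2\nu(|x|\in dy)$. We use three assumptions.

- **(A1)** $\Lambda^*$ is a finite measure.
- **(A2)** $\Lambda^*(\{1\})=0$.
- **(A3)** $\mathbb E[\tau]<\infty$.

Assumption (A1) is the regularity condition of Limic [2010]. It holds for every Λ-coalescent. It also holds whenever the number of simultaneous mergers is bounded, as in the diploid Beta-coalescents of Birkner et al. [2018]. For a Λ-coalescent, (A2) reads $\Lambda(\{1\})=0$. Assumption (A3) holds if the coalescent comes down from infinity, since then $\mathbb P(\tau\le1)>0$ and the Markov property gives a geometric tail. This covers the Beta$(2-\alpha,\alpha)$-coalescents with $1<\alpha<2$ and every model with $a>0$.

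A *history* is a bounded function $N:[0,t_*)\to(0,\infty)$, where $t_*\le\infty$ and time runs into the past. We require $N$ to be left-continuous, continuous at 0 and locally bounded away from 0, with $\int_0^{t_*}dt/N(t)=\infty$. At time $t$, all merger rates are divided by $N(t)$. Thus $N$ is an effective size; see Freund [2020] for its relation to the census size. We take $N(0)=1$, since a constant factor can be absorbed into the rates.

Let $t(s)$ be the inverse of $t\mapsto\int_0^t dr/N(r)$ and put $\zeta(s)=N(t(s))$, so that $t(s)=\int_0^s\zeta$. Define
$$T_m=t(\tau_m),\qquad T=t(\tau),\qquad D_m=\mathbb E[T_m],\qquad D_\infty=\mathbb E[T],\qquad \rho=\mathbb E[N(T)].$$
Mutations follow the infinite sites model, and time is measured in units where their rate is 1. The expected number of mutations carried by $i$ out of $m$ individuals is
$$\xi_{m,i}=\int_0^\infty\zeta(s)\,\mathbb E\big[\text{number of blocks of size } i \text{ in } \Pi(s)|_{[m]}\big]\,ds,\qquad 1\le i\le m-1.\tag{1}$$
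Two models have *the same spectrum* if the numbers $\xi_{m,i}$ agree for all $m$ and $i$.

### 2.2 Reading growth from the two ends of the spectrum

**Theorem 2.1.** *Assume (A1)–(A3) and let $N$ be any history. As $m\to\infty$,*
$$\xi_{m,1}\sim\frac{m^2}{\gamma_m},\qquad \xi_{m,m-1}\sim\rho\,\frac{m}{\gamma_m}.$$
*The spectrum therefore determines $\rho$ and $D_\infty$, through*
$$\rho=\lim_{m\to\infty}\frac{(m-1)\,\xi_{m,m-1}}{\xi_{m,1}},\qquad D_\infty=\lim_{m\to\infty}\frac1m\sum_{i=1}^{m-1}i\,\xi_{m,i}.\tag{2}$$

The proof is in Appendix A. It requires neither a density for Λ nor regular variation at 0.

**Corollary 2.2.** *Assume (A1)–(A3) and let $N$ be a monotone, non-constant history. Then no constant-size coalescent satisfying (A1) and (A2) has the same spectrum, even up to a constant factor.*

*Proof.* A constant factor can be absorbed into the rates of the competitor. For every model, $\sum_i i\xi_{m,i}=mD_m$, so the competitor satisfies (A3). For it, the first limit in (2) is 1. For the original model, $\tau\ge\tau_2$ has unbounded support, so that $\rho\ne1$. □

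The value of $\rho$ involves the law of $T$, which depends on the unknown coalescent. This law is nevertheless constrained enough to give universal bounds on a growth rate.

**Theorem 2.3.** *Assume (A1)–(A3) and let $N(t)=e^{-\beta t}$ with $\beta\ge0$. Then*
$$\frac{\log(1/\rho)}{D_\infty}\ \le\ \beta\ \le\ \frac43\cdot\frac{\log(1/\rho)}{D_\infty}.$$
*In particular, two such models with the same spectrum have growth rates within a factor $4/3$ of each other, whatever their coalescents.*

### 2.3 Estimation from SNP matrices

Let $\bar M_i$ be the average over $n$ i.i.d. loci of the number of mutations carried by $i$ of the $m$ individuals. Define $\hat\rho$ and $\hat D$ as in the summary above.

**Proposition 2.4.** *Assume (A1)–(A3) and let $N$ be any history. If $m\to\infty$ and $n/m\to\infty$, then $\hat\rho\to\rho$ and $\hat D\to D_\infty$ in probability.*

Under exponential growth, the estimator $\frac87\log(1/\hat\rho)/\hat D$ thus converges to a number between $\frac67\beta$ and $\frac87\beta$. Theorem 2.3 and Proposition 2.4 are proved in Appendix B.

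### 2.4 Histories that multiple mergers can imitate

The next result is a converse to Corollary 2.2. Fix $0<p<q<1$ and write $\omega(y)=y^{-p}(1-y)^{-q}$.

**Theorem 2.5.** *There is $\kappa>0$ such that, for every $c\in(0,\kappa]$, there is $\varepsilon>0$ with the following property. Let $\Lambda=\delta_0+f(y)dy$ with $c\,\omega\le f\le\kappa\,\omega$. Let $N$ be a history such that $\zeta$ is $C^2$ and*
$$|\zeta'(0)|+\sup|\zeta''|\le\varepsilon .$$
*Then the spectrum of $(\Lambda,N)$ is that of a constant-size $\tilde\Lambda$-coalescent, for some finite measure $\tilde\Lambda$, if and only if $\rho\le1$. In that case $\tilde\Lambda$ is unique, and*
$$\tilde\Lambda=\delta_0+\tilde f(y)dy+\frac{1-\rho}{D_\infty}\,\delta_1,\qquad |\tilde f-f|\le\frac c2\,\omega .\tag{3}$$

The proof is in Appendix C. In this class, a history can be imitated without an atom at 1 exactly when $\rho=1$. Since $\rho=\mathbb E[\zeta(\tau)]$, this is a single linear condition on $\zeta$.

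The theorem covers slow exponential growth, for which $\zeta(s)=1/(1+\beta s)$. The rates of $\tilde\Lambda$ then solve the linear system of Miró Pina et al. [2023] exactly, at every sample size. So the constant-size model fits the expected SFS perfectly, with the wrong measure. The error shows in the rate at which all $m$ lineages merge at once, which converges to $(1-\rho)/D_\infty$ instead of 0. Those authors suggest that the rates of the largest mergers might be discarded as uninformative. Here they carry the demographic signal.

The situation is different when there are no true multiple mergers.

**Theorem 2.6.** *Let $N$ be a convex, non-increasing history with a finite derivative at 0, for example $N(t)=e^{-\beta t}$.*

*(i) The Kingman coalescent $\Lambda=\delta_0$ with history $N$ has the spectrum of a constant-size $\tilde\Lambda$-coalescent, for some finite measure $\tilde\Lambda$ on $[0,1]$, if and only if $N$ is affine.*

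*(ii) Every exchangeable coalescent with history $N$ has the spectrum of some constant-size Ξ-coalescent.*

The proof is in Appendix D. In (i), an atom at 1 is allowed. For the Kingman coalescent, the imitating process in (ii) is a subordinated Kingman coalescent, which models recurrent bottlenecks [Birkner et al., 2009, González Casanova et al., 2022].

## 3 Two examples

**Linear growth.** Let $N(t)=1-\beta t$ on $[0,1/\beta)$, so that $\zeta(s)=e^{-\beta s}$. In (1), this weight has the same effect as merging all blocks at an independent exponential time of rate $\beta$. Hence $(\Lambda,N)$ has the spectrum of $\Lambda+\beta\delta_1$ at constant size. This shows that (A2) cannot be dropped for the competitor in Corollary 2.2. It also agrees with (3), because here $(1-\rho)/D_\infty=\beta$.

**Small samples.** Let Λ be a probability measure with mean $\mu$, at constant size. Conditioning on the first merger gives
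$$\frac{2\,\xi_{3,2}}{\xi_{3,1}}=\frac{2(1-\mu)}{2-\mu}.$$
For $m=3$, multiple mergers thus lower the ratio just as growth does. In fact no fixed sample size is enough for Corollary 2.2.

**Proposition 3.1.** *Let Λ have infinite support and fix $m\ge2$. For every small enough $\beta>0$, there is a measure $\tilde\Lambda$ with $\frac12\Lambda\le\tilde\Lambda\le\frac32\Lambda$ such that $\tilde\Lambda$ at constant size and $(\Lambda,e^{-\beta t})$ have the same expected SFS for all samples of size at most $m$.*

The proof is at the end of Appendix C.

## 4 Discussion

Under (A1)–(A3), the SFS retains demographic information even when nothing else is known about the coalescent. It gives the mean population size at the root of the genealogy relative to the present size, and it gives an exponential growth rate up to a factor 4/3. Theorem 2.5 shows that, near the Kingman coalescent, there is no other way to detect a slow change of size from the expected SFS.

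These are results about identifiability and consistency, and they have practical limits. The convergence in (2) is not uniform in Λ. The last entry of the SFS is about $m$ times smaller than the first, so errors of polarization must be rare on that scale. Proposition 2.4 also assumes independent loci, which fails when multiple mergers affect the whole genome [Koskela, 2018].

Three questions remain open. We do not know whether the spectrum determines an exponential growth rate exactly among Λ-coalescents. We have proved the converse only near the Kingman coalescent, and not for Beta-coalescents. Finally, Remark A.2 extends the first limit in (2) to the Bolthausen-Sznitman coalescent, but coalescents with dust are not covered.

## Appendix A: Proof of Theorem 2.1

Put $A_m=\int_0^\infty\zeta(s)\mathbb E[B_m(s)-1]\,ds$, so that $A_1=D_1=0$. For $m\ge2$, define the increments $u_m=D_m-D_{m-1}$ and $e_m=A_m-A_{m-1}$. Comparing the restrictions of $\Pi$ to $[m-1]$ and to $[m]$, and using exchangeability, we get
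$$\begin{aligned}u_m&=\int_0^\infty\zeta(s)\,\mathbb P\big(\Pi(s)|_{[m]}=\{\{1\},\{2,\dots,m\}\}\big)\,ds=\frac{\xi_{m,m-1}}m,\\ e_m&=\int_0^\infty\zeta(s)\,\mathbb P\big(\{1\}\text{ is a block of }\Pi(s)|_{[m]}\big)\,ds=\frac{\xi_{m,1}}m.\end{aligned}\tag{4}$$
Both events decrease with $m$, so $(u_m)$ and $(e_m)$ are non-increasing. Before time $\tau_m$ the block sizes are less than $m$ and add up to $m$. Hence $\sum_i i\xi_{m,i}=mD_m$, and monotone convergence gives the second limit in (2).

For a sequence $F=(F_m)_{m\ge1}$, write
$$R_m(F)=\sum_{l<m}Q_{m,l}(F_m-F_l).$$
Let $W_k$ be the first time at which $k$ shares a block with a smaller integer, so that $B_m(s)-1=\sum_{k=2}^m\mathbb 1_{\{W_k>s\}}$. For $g_m(s)=\mathbb E[\phi(B_m(s))]$, the backward equation reads $-g_m'(s)=R_m(g(s))$. Take $\phi(b)=\mathbb 1_{\{b>1\}}$, then $\phi(b)=b-1$, and integrate against $\zeta$. This gives
$$R_m(D)=\mathbb E[\zeta(\tau_m)],\qquad R_m(A)=\sum_{k=2}^m\mathbb E[\zeta(W_k)].\tag{5}$$
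At constant size the right-hand sides are $1$ and $m-1$. These are recursions of the type inverted by Miró Pina et al. [2023].

A group with parameter $x_i$ removes on average $mx_i-1+(1-x_i)^m$ blocks. By Taylor's formula,
$$\frac{\gamma_m}{m(m-1)}=\frac a2+\int\sum_i\int_0^{x_i}(x_i-w)(1-w)^{m-2}\,dw\ \nu(dx).\tag{6}$$
This quantity decreases to $a/2$ as $m\to\infty$.

**Lemma A.1.** *Assume (A1). Let $F$ have non-negative, non-increasing increments $f_m=F_m-F_{m-1}$. Let $Z_{m,y}$ be binomial with parameters $m-2$ and $1-y$. For $2\le k<m$,*
$$\gamma_mf_m\le R_m(F)\le\gamma_mf_k+\Big(\frac m{m-k}\Big)^2I_m(F),\qquad I_m(F)=\int\mathbb E\big[F_m-F_{1+Z_{m,y}}\big]\,\Lambda^*(dy).$$

*Proof.* We always have $F_m-F_l\ge(m-l)f_m$, which gives the lower bound. If $l\ge k$, then $F_m-F_l\le(m-l)f_k$, so these jumps contribute at most $\gamma_mf_k$.

A jump to $l<k$ comes from an event of $\nu$. If $j$ blocks join a group in this event, then $l\ge m-j+1$, so $j\ge m-k+2$. For such $j$, the rate of these events is
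$$\binom mj\int y^{j-2}(1-y)^{m-j}\Lambda^*(dy)\le\Big(\frac m{m-k}\Big)^2\int\mathbb P(Z_{m,y}=m-j)\,\Lambda^*(dy).$$
Multiply by $F_m-F_{m-j+1}$ and sum over $j$. □

*Proof of Theorem 2.1.* We have $\tau_m\uparrow\tau<\infty$, and $\zeta$ is positive, bounded and left-continuous. So (5) gives $R_m(D)\to\rho>0$, and Lemma A.1 gives $\limsup\gamma_mu_m\le\rho$.

For $y<1$, $Z_{m,y}\to\infty$ in probability. Since $D_m\uparrow D_\infty<\infty$, dominated convergence and (A2) give $I_m(D)\to0$. Fix $\delta>0$ and take $m=\lceil(1+\delta)k\rceil$. By (6), $\gamma_m\le((1+\delta)^2+o(1))\gamma_k$. The upper bound of Lemma A.1 then gives $\liminf\gamma_ku_k\ge\rho(1+\delta)^{-2}$. Letting $\delta\to0$, we obtain $\gamma_mu_m\to\rho$.

The sequence $(u_m)$ is non-increasing and summable, so $mu_m\to0$. Therefore $m/\gamma_m\to0$.

We turn to the singletons. At constant size $e_k=\mathbb E[W_k]$, so Lemma A.1 and (5) give
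$$\mathbb E[W_k]\le(k-1)/\gamma_k\longrightarrow0.\tag{7}$$
Return to a general history. Since $\zeta$ is bounded and continuous at 0, (5) and (7) give $R_m(A)\sim m$. By Lemma A.1, $\limsup\gamma_me_m/m\le1$. In particular $e_m\to0$, so $I_m(A)\le\Lambda^*([0,1])A_m=o(m)$. With $m=\lceil(1+\delta)k\rceil$ as before, we get $\liminf\gamma_ke_k/k\ge(1+\delta)^{-1}$. Hence $\gamma_me_m\sim m$, and (4) concludes the proof. □

We record two facts for later use. For a finite signed measure $\sigma$ on $[0,1]$, let $R^\sigma_m$ be the operator $R_m$ computed with the rates
$$Q_{m,m-j+1}=\binom mj\int y^{j-2}(1-y)^{m-j}\sigma(dy),\qquad 2\le j\le m.$$
First,
$$u_m=O(m^{-2})\ \text{ and }\ \sigma(\{0\})=\sigma(\{1\})=0\quad\Longrightarrow\quad R^\sigma_m(D)\to0.\tag{8}$$
To see this, apply Lemma A.1 to the rates of $|\sigma|$ with $k=\lceil m/2\rceil$. For these rates, $\gamma_m=o(m^2)$ by (6), and $I_m(D)\to0$ as above. Second,
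$$\mathbb E\Big[\frac m{1+Z_{m,y}}\Big]\le\frac m{(m-1)(1-y)}\le\frac2{1-y}.\tag{9}$$

**Remark A.2.** Consider a Λ-coalescent with $\tau=\infty$ a.s., $\gamma_m/m\to\infty$ (no dust) and $\int|\log(1-y)|\Lambda(dy)<\infty$. The Bolthausen-Sznitman coalescent is an example. If $N$ has a limit $N_*$ at $t_*$, then the first limit in (2) equals $N_*$.

Indeed, $R_m(D)\to N_*$ and $u_k=O(1/\gamma_k)=o(1/k)$. So, for $y<1$, the difference $D_m-D_{1+Z_{m,y}}$ tends to 0 in probability, and it is at most $C\log(m/(1+Z_{m,y}))$. By (9), it is uniformly integrable with mean at most $C\log(2/(1-y))$. Hence $I_m(D)\to0$, and the proof above applies.

## Appendix B: Proofs of Theorem 2.3 and Proposition 2.4

The following property of absorption times is due to Brown and Chaganty [1983]. We include a short proof.

**Lemma B.1.** *Let $S_m(s)=\mathbb P(\tau_m>s)$. Then $S_m(s)^{1/s}$ is non-increasing in $s$.*

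*Proof.* Fix $\alpha\in(0,1)$ and put $V_m(s)=S_m(s/\alpha)^\alpha$. For $l<m$ we have $S_l/S_m\le1$, hence $S_l/S_m\le(S_l/S_m)^\alpha$. For $m\ge2$, the backward equation gives
$$V_m'(s)=V_m(s)\sum_lQ_{m,l}\Big(\frac{S_l(s/\alpha)}{S_m(s/\alpha)}-1\Big)\le\sum_lQ_{m,l}\big(V_l(s)-V_m(s)\big).$$
The functions $S_m$ satisfy the same relation with equality. Moreover $V_m(0)=S_m(0)$ and $V_1=S_1=0$. Induction on $m$ gives $V_m\le S_m$, which is the claim. □

*Proof of Theorem 2.3.* We may assume $\beta>0$. Jensen's inequality gives $\rho=\mathbb E[e^{-\beta T}]\ge e^{-\beta D_\infty}$, which is the lower bound.

For the upper bound, fix $m$ and put $\rho_m=\mathbb E[\zeta(\tau_m)]$, where $\zeta(s)=1/(1+\beta s)$. Choose $\lambda>0$ such that
$$\int_0^\infty\zeta(s)e^{-\lambda s}ds=D_m=\int_0^\infty\zeta(s)S_m(s)\,ds .$$
By Lemma B.1, there is $s_0\in[0,\infty]$ such that $S_m(s)-e^{-\lambda s}$ is non-negative before $s_0$ and non-positive after it. Since $\zeta$ decreases,
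$$\int_0^\infty\zeta^2\,(S_m-e^{-\lambda s})\,ds=\int_0^\infty(\zeta-\zeta(s_0))\,\zeta\,(S_m-e^{-\lambda s})\,ds\ge0 .$$
Using $-\zeta'=\beta\zeta^2$ and integrating by parts,
$$1-\rho_m=\beta\int_0^\infty\zeta^2S_m\,ds\ge\beta\int_0^\infty\zeta^2e^{-\lambda s}ds=1-\lambda D_m.$$
Define $x(b)=\int_0^\infty e^{-br}(1+r)^{-1}dr$. With $b=\lambda/\beta$, we have shown that $\beta D_m=x(b)$ and $\rho_m\le b\,x(b)$. It is therefore enough to prove that
$$\psi(b):=\log(b\,x(b))+\tfrac34x(b)\le0\qquad\text{for all }b>0,\tag{10}$$
and then to let $m\to\infty$.

We need the elementary bound
$$(1-e^{-v})(1+1/v)\le4/3,\qquad v>0.\tag{11}$$
It is equivalent to $(1-v/3)e^v\le1+v$. This holds because
$$(1-v/3)e^v=\sum_{k\ge0}\Big(1-\frac k3\Big)\frac{v^k}{k!}\le1+\frac{2v}3+v\Big(\frac v6-\frac{v^3}{72}\Big)\le1+\frac{2v}3+\frac{2v}9 .$$

Since $x'=x-1/b$, we have $b\,\psi'(b)=1-(1-bx)(1/x+3/4)$. Suppose that $\psi(b)>0$ and put $v=3x/4$. Then $1-bx<1-e^{-v}$, and (11) gives $\psi'(b)>0$. So if $\psi$ is positive at some point, it increases from that point on. This is impossible, because $bx(b)\to1$ and $x(b)\to0$ as $b\to\infty$, so that $\psi(b)\to0$. This proves (10). □

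*Proof of Proposition 2.4.* Let $L=\int_0^\infty\zeta(s)\phi(\Pi(s)|_{[m]})\,ds$ with $\phi\ge0$. Suppose that, from any state and at any time, the expected remaining part of this integral is at most $c$. The Markov property then gives $\mathbb E[L^2]\le2c\,\mathbb E[L]$.

We apply this to three quantities, with $m\ge3$. Here $L_i$ is the total length of the branches with $i$ descendants.

- For $T_m$, we can take $c=\|\zeta\|_\infty\mathbb E[\tau]$.
- For $L_{m-1}$, we can take $c=\|\zeta\|_\infty/\gamma_2$, since a block of size $m-1$ exists only while two blocks remain.
- For $L_1$, (7) and (6) allow us to take $c=\|\zeta\|_\infty\max_{k\le m}k(k-1)/\gamma_k=\|\zeta\|_\infty\, m(m-1)/\gamma_m$. This is $O(\xi_{m,1})$ by Theorem 2.1.

Given the tree, the number $M_i$ of mutations with $i$ carriers at one locus is Poisson with mean $L_i$. By Theorem 2.1 and (6), both $\xi_{m,1}$ and $m\,\xi_{m,m-1}$ are bounded away from 0. Hence
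$$\frac{\operatorname{Var}\bar M_1}{\xi_{m,1}^2}=O\Big(\frac1n\Big),\qquad\frac{\operatorname{Var}\bar M_{m-1}}{\xi_{m,m-1}^2}=O\Big(\frac mn\Big).$$
Finally, $m^{-1}\sum_i iM_i$ is the average over the leaves of the number of mutations between the leaf and the root. Its second moment is at most $\mathbb E[T_m+T_m^2]=O(1)$. Chebyshev's inequality and (2) conclude the proof. □

## Appendix C: Proof of Theorem 2.5

We have to solve $R_m^{\tilde\Lambda}(D)=1$ for all $m$, with enough control to know that the solution is a positive measure. We first turn this system into an integral equation. We then invert that equation in weighted spaces.

### C.1 An integral form of the linear system

Let $X_s$ be the asymptotic frequency of the block of $\Pi(s)$ containing 1. For a bounded function $\eta$, define a finite signed measure on $[0,1]$ by
$$h^\eta(dx)=(1-x)\int_0^\infty\eta(s)\,\mathbb P(X_s\in dx)\,ds .$$
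Note that $|h^\eta|\le\|\eta\|_\infty h^1$. Given $X_s$, the integers $2,3,\dots$ belong to the block of 1 independently, each with probability $X_s$. Therefore
$$\xi_{m,i}=\binom mi\int x^{i-1}(1-x)^{m-i-1}h^\zeta(dx).\tag{12}$$
For a finite signed measure $h$, put $D^h_m=\sum_{k=0}^{m-2}\int x^kh(dx)$, with $D_1^h=0$. By (4) and (12), $D=D^{h^\zeta}$, and $D_2,\dots,D_m$ determine the expected SFS at all sample sizes up to $m$.

For a finite signed measure $\sigma$ on $[0,1]$, write $\pi(w)=\int_{(w,1]}y^{-2}\sigma(dy)$. Define the finite signed measure
$$K(h,\sigma)(dz)=\frac{\sigma(\{0\})}2h(dz)+\Big(\int\!\!\int_0^1\mathbb 1_{\{x(1-w)<z<x(1-w)+w\}}\,\pi(w)\,dw\,h(dx)\Big)dz .$$
This bilinear form is adapted from the representation of the Λ-Fleming-Viot generator in Griffiths [2014]. We identify absolutely continuous measures with their densities.

**Lemma C.1.** *For all $m\ge2$,*
$$m(m-1)\int z^{m-2}K(h,\sigma)(dz)=R^\sigma_m(D^h).\tag{13}$$
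*Moreover, the following hold.*

*(i) If Λ is a non-zero positive measure, then $h\mapsto K(h,\Lambda)$ is injective.*

*(ii) For every history, $R_m^\sigma(D)=\int P_m\,d\sigma$, where $P_m$ is a polynomial of degree exactly $m-2$. In particular, $\sigma\mapsto K(h^\zeta,\sigma)$ is injective.*

*(iii) For the Λ-coalescent, and $\eta\in C^1$ with $\eta$ and $\eta'$ bounded,*
$$K(h^\eta,\Lambda)=\eta(0)(1-z)+K(h^{\eta'},\delta_1).\tag{14}$$

*(iv) The spectrum is that of the constant-size $\tilde\Lambda$-coalescent if and only if $K(h^\zeta,\tilde\Lambda)=1-z$.*

*Proof.* It is enough to check (13) for $h=\delta_x$ and $\sigma=\delta_y$. For $y=0$, both sides equal $\binom m2x^{m-2}$. Let $y>0$ and $0<x<1$. The left-hand side is
$$\frac m{y^2}\int_0^y\big[(x+w(1-x))^{m-1}-(x(1-w))^{m-1}\big]dw=\frac{x(x+y(1-x))^m+(1-x)x^m(1-y)^m-x^m}{y^2\,x(1-x)}.$$
Since $D^h_m-D^h_l=(x^l-x^m)/(x(1-x))$, the binomial theorem gives the same value for the right-hand side. The cases $x\in\{0,1\}$ follow by continuity.

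For (i), the equations $R^\Lambda_m(D^h)=0$ give $D^h_m=0$ by induction, so all moments of $h$ vanish.

For (ii), the last display is a polynomial in $y$ of degree at most $m-2$. Its coefficient of $y^{m-2}$ is $(1-x)^{m-1}-(-x)^{m-1}$, which integrates against $h^\zeta$ to $e_{m+1}+(-1)^mu_{m+1}$. This is positive. Indeed, the first event in (4) is contained in the second, and for three or more individuals only the second holds before the first merger.

For (iii), the computation leading to (5), followed by an integration by parts, gives $R_m^\Lambda(D^{h^\eta})=\eta(0)+D_m^{h^{\eta'}}$. Also $R_m^{\delta_1}(D^h)=D_m^h$ and $m(m-1)\int_0^1 z^{m-2}(1-z)dz=1$. So both sides of (14) have the same moments.

Finally, (iv) follows from (12), from (i), and from (iii) applied to $\tilde\Lambda$ with $\eta=1$. □

### C.2 Weighted estimates

Write $\bar z=1-z$ and $\bar w=1-w$. The symbol $\lesssim$ hides constants that depend only on $p$ and $q$. Derivatives are taken in the sense of distributions on $(0,1)$.

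Let $\mathcal Z$ be the Banach space of signed measures $\sigma=b_0\delta_0+b_1\delta_1+g(y)dy$ with finite norm $\|\sigma\|=|b_0|+|b_1|+\|g/\omega\|_\infty$. Put
$$\omega_2(z)=z^{-1-p}\bar z^{-q},\qquad\omega_3(z)=z^{-2-p}\bar z^{-1-q}.$$
For $j=2,3$, let $\mathcal Y_j$ be the Banach space of continuous functions $h$ on $[0,1]$ with $h(1)=0$ and
$$\|h\|_j=\sup|h|+\|h^{(j)}/\omega_j\|_\infty<\infty .$$
Integrating from the middle of the interval shows that $\|h\|_2\lesssim\|h\|_3$. It also shows that, if $\|h\|_2\le1$ and $k(z)=h(z)/\bar z$, then
$$|h'(z)|\lesssim z^{-p},\qquad|k|\lesssim1,\qquad|k'|\lesssim\omega .\tag{15}$$
For the last two bounds near $z=1$, use $k(z)=-\int_0^1h'(1-r\bar z)\,dr$.

**Lemma C.2.** *For $j=2,3$, we have $\|K(h,\sigma)\|_j\lesssim\|h\|_j\|\sigma\|$. Moreover,*
$$\|K(h,\delta_1)\|_2\lesssim\|h/\bar z\|_\infty,\qquad\|K(h,\delta_1)\|_3\lesssim\|h\|_2.\tag{16}$$

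*Proof.* We have $K(h,\delta_1)(z)=\int_0^1\min\big(z/x,\bar z/(1-x)\big)h(x)\,dx$. This function vanishes at 0 and 1, and its second derivative is $-k(z)/z$. Together with (15), this proves (16).

For the main estimate we may assume that $\sigma(\{0\})=0$, $\|\sigma\|\le1$ and $\|h\|_j\le1$. Then
$$|\pi(w)|\lesssim w^{-1-p},\qquad|\pi'(w)|\le w^{-2-p}\bar w^{-q}.$$
Extending $h$ by zero, $J=K(h,\sigma)$ is the function
$$J(z)=\int_0^1\pi(w)\int_{(z-w)/\bar w}^{z/\bar w}h(x)\,dx\,dw .$$
The inner integral is at most $2w$ in absolute value. So $J$ is continuous, $|J|\lesssim1$, and $J(0)=J(1)=0$.

To bound the derivatives, fix $z_0\in(0,1)$ and put $\delta=\min(z_0,1-z_0)/6$ and $w_0=z_0/2$. We work on the interval $|z-z_0|<\delta$, where $\delta$ is comparable to $z\bar z$. Write $x=(z-w)/\bar w$, so that $1-x=\bar z/\bar w$.

*The range $w<\delta$.* Its contribution to $J^{(j)}$ is
$$\int_0^\delta\pi(w)\,\bar w^{-j}\big[h^{(j-1)}(z/\bar w)-h^{(j-1)}(x)\big]dw .$$
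Both arguments lie within $3\delta$ of $z_0$, so the bracket is $\lesssim w\,\omega_j(z)$. The contribution is therefore $\lesssim\omega_j(z)$.

The range $w>\delta$ contributes $P-U-V$ to $J'$, where
$$P=\int_\delta^{\bar z}\pi(w)h(z/\bar w)\frac{dw}{\bar w},\qquad U=\int_\delta^{w_0}\pi(w)h(x)\frac{dw}{\bar w},\qquad V=\int_{w_0}^z\pi(w)h(x)\frac{dw}{\bar w}.$$
Using only $\|h\|_2\lesssim1$, we show that the first derivatives of these functions are $\lesssim\omega_2$ and that their second derivatives are $\lesssim\omega_3$.

*The term $P$.* Since $h(1)=0$,
$$P'=\int_\delta^{\bar z}\pi(w)h'(z/\bar w)\frac{dw}{\bar w^2},\qquad P''=\int_\delta^{\bar z}\pi(w)h''(z/\bar w)\frac{dw}{\bar w^3}-\frac{\pi(\bar z)h'(1)}{z^2}.\tag{17}$$
Thus
$$|P'|\lesssim z^{-p}\int_\delta^{\bar z}w^{-1-p}\bar w^{p-2}dw\lesssim z^{-p}(\delta^{-p}+z^{p-1})\lesssim\omega_2 .$$
The integral in $P''$ is at most a constant times
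$$z^{-1-p}\int_\delta^{\bar z}w^{-1-p}\,\bar w^{p+q-2}(\bar w-z)^{-q}\,dw\lesssim z^{-1-p}\big(\delta^{-p}\bar z^{-q}+\bar z^{-1-p}z^{p-1}\big).$$
Here we split at $w=\bar z/2$ and used $\int_z^\infty v^{p+q-2}(v-z)^{-q}dv\lesssim z^{p-1}$. The last term in (17) is $\lesssim z^{-2}\bar z^{-1-p}$. Since $p<q$, we get $|P''|\lesssim\omega_3$.

*The term $U$.* Here $\bar w\ge1/2$, $x\ge z_0/3$ and $1-x\ge\bar z$. Differentiating under the integral gives $|U'|\lesssim\delta^{-p}z^{-p}\lesssim\omega_2$ and $|U''|\lesssim\delta^{-p}\omega_2\lesssim\omega_3$.

*The term $V$.* Let $G(x)=\int_0^xk$ and $x_0=(z-w_0)/\bar w_0$. Since $\partial x/\partial w=-\bar z/\bar w^2$, we have $h(x)/\bar w=-\partial_w G(x)$. An integration by parts gives $V=\pi(w_0)G(x_0)+\int_{w_0}^z\pi'(w)G(x)\,dw$. Hence
$$\begin{aligned}V'&=\frac{\pi(w_0)k(x_0)}{\bar w_0}+\int_{w_0}^z\pi'(w)k(x)\frac{dw}{\bar w},\\ V''&=\frac{\pi(w_0)k'(x_0)}{\bar w_0^2}+\frac{\pi'(z)k(0)}{\bar z}+\int_{w_0}^z\pi'(w)k'(x)\frac{dw}{\bar w^2}.\end{aligned}\tag{18}$$
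By (15), $|V'|\lesssim z^{-1-p}+z^{-2-p}\int_{w_0}^z\bar w^{-1-q}dw\lesssim\omega_2$. The first two terms of $V''$ are $\lesssim\omega_3$. The third is at most a constant times
$$z^{-2-p}\bar z^{-q}\int_{\bar z}^\infty v^{p-2}(v-\bar z)^{-p}dv\lesssim\omega_3 .$$
None of the constants depends on $z_0$, so the proof is complete. □

For the constant-size Kingman coalescent, the measure $h^1$ has density $h_0(z)=2\bar z$, by (14).

**Lemma C.3.** *The map $\sigma\mapsto K(h_0,\sigma)$ is an isomorphism from $\mathcal Z$ onto $\mathcal Y_3$.*

*Proof.* Let $E$ be the space of functions $g$ with $\|g/\omega\|_\infty<\infty$. We identify $\mathcal Z$ with $E\times\mathbb R^2$ through $(g,b_0,b_1)$. We identify $\mathcal Y_3$ with $E\times\mathbb R^2$ through
$$J\mapsto\big(z^2\bar zJ'''/2,\ J(0),\ J(1/2)\big).$$
This second map is an isomorphism, because a third primitive of a function bounded by $\omega_3$ extends continuously to $[0,1]$.

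For $h=h_0$ we have $h''=0$, $h'(1)=-2$ and $k=2$. By (17) and (18), the function $J=K(h_0,\sigma)$ satisfies
$$z^2\bar z\,J'''(z)/2=g(z)+\bar z\,\pi(\bar z).$$
For $\|\sigma\|\le1$, the functions $\bar z\,\pi(\bar z)/\omega(z)$ are uniformly Lipschitz on compact subsets of $(0,1)$. They are also $\lesssim z^p\bar z^{\,q-p}$, which vanishes at both ends. By the Arzelà-Ascoli theorem, $\sigma\mapsto\bar z\,\pi(\bar z)$ is compact from $\mathcal Z$ to $E$.

In these coordinates, $K(h_0,\cdot)$ is thus the identity plus a compact operator. It is injective by Lemma C.1(ii), so it is invertible by the Fredholm alternative. □

### C.3 Conclusion

*Proof of Theorem 2.5.* We have $K(h,\Lambda)=h/2+K(h,f)$ and $\|f\|\le\kappa$. By Lemma C.2, if $\kappa$ is small then $K(\cdot,\Lambda)$ is invertible on $\mathcal Y_2$ and on $\mathcal Y_3$, with inverses of norm at most 4. By Lemma C.1(i), any finite signed measure $h$ with $K(h,\Lambda)\in\mathcal Y_j$ therefore belongs to $\mathcal Y_j$, and $\|h\|_j\le4\|K(h,\Lambda)\|_j$. We apply this three times, using (14) and (16).

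1. Since $K(h^1-h_0,\Lambda)=-K(h_0,f)$, we have $\|h^1-h_0\|_3\lesssim\kappa$. By (15), $h^1\lesssim\bar z$, and hence $|h^{\zeta''}|\lesssim\varepsilon\bar z$.
2. The function $\zeta'$ is bounded, because $\zeta$ and $\zeta''$ are. Since $K(h^{\zeta'},\Lambda)=\zeta'(0)\bar z+K(h^{\zeta''},\delta_1)$, we have $\|h^{\zeta'}\|_2\lesssim\varepsilon$.
3. Since $K(h^\zeta-h^1,\Lambda)=K(h^{\zeta'},\delta_1)$, we have $\|h^\zeta-h^1\|_3\lesssim\varepsilon$.

Thus $\|h^\zeta-h_0\|_3\lesssim\kappa+\varepsilon$. By Lemmas C.2 and C.3, if $\kappa$ and $\varepsilon$ are small then $K(h^\zeta,\cdot):\mathcal Z\to\mathcal Y_3$ is invertible, with inverse of norm $\lesssim1$. So there is $\sigma=b_0\delta_0+b_1\delta_1+g(y)dy$ such that
$$K(h^\zeta,\sigma)=K(h^{\zeta'},\delta_1),\qquad\|\sigma\|\lesssim\varepsilon .\tag{19}$$
By (14), the signed measure $\tilde\Lambda=\Lambda-\sigma$ satisfies $K(h^\zeta,\tilde\Lambda)=1-z$. By Lemma C.1(ii), it is the only finite signed measure that does.

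It remains to identify its three parts. For $\varepsilon$ small in terms of $c$, we have $|g|\le c\,\omega/2$, so $\tilde f=f-g$ is positive. Evaluating (19) at $z=0$ gives $b_0h^\zeta(0)=0$. Since $h^\zeta(0)$ is close to 2, we get $b_0=0$. Finally, (5) gives
$$R^\sigma_m(D)=R^\Lambda_m(D)-1\longrightarrow\rho-1 .$$
By Theorem 2.1, $u_m=O(m^{-2})$, so (8) shows that this limit is also $b_1D_\infty$. Therefore $\tilde\Lambda$ has the form (3). It is a positive measure exactly when $\rho\le1$, and Lemma C.1(iv) concludes the proof. □

*Proof of Proposition 3.1.* By Lemma C.1(ii), the equations $R_k^{\tilde\Lambda}(D)=1$, for $2\le k\le m$, form an invertible triangular system in the moments of $\tilde\Lambda$ of orders $0,\dots,m-2$. Its coefficients are continuous in $\beta\ge0$, and at $\beta=0$ its solution consists of the moments of Λ.

Since Λ has infinite support, the Gram matrix of $1,y,\dots,y^{m-2}$ in $L^2(\Lambda)$ is invertible. So the solution is the moment vector of $\tilde\Lambda=(1+P_\beta)\Lambda$, where $P_\beta$ is a polynomial of degree at most $m-2$ that tends to 0 with $\beta$. For small $\beta$, $|P_\beta|\le1/2$ on $[0,1]$. The constant-size $\tilde\Lambda$-coalescent then has mean depths $D_2,\dots,D_m$, and (12) gives the result. □

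## Appendix D: Proof of Theorem 2.6

Put $\beta=-N'(0)$. Almost everywhere, $\zeta'(s)=\zeta(s)N'(t(s))$. Hence $|\zeta'|\le\beta$, $\zeta'(s)\to-\beta$ as $s\to0$, and $\log\zeta$ is convex.

*Proof of (i).* If $N$ is affine, take $\tilde\Lambda=\delta_0+\beta\delta_1$, as in Section 3.

For the converse, we first expand both ends of the spectrum. For the Kingman coalescent, $\mathbb E[\tau-\tau_m]=2/m$. Since $\zeta$ is bounded and Lipschitz, (5) gives
$$\binom m2u_m=\rho+O(1/m),\qquad D_m=D_\infty+O(1/m).\tag{20}$$
Also $\int_0^\infty\mathbb E[B_m(s)-1]\,ds=\sum_{k=2}^m2/k$. For fixed $\delta>0$, the part of this integral beyond $\delta$ is at most $\mathbb E[B_m(\delta)]$, which is bounded in $m$. So (5) and an integration by parts give
$$\binom m2e_m=m-1+\int_0^\infty\zeta'(s)\mathbb E[B_m(s)-1]\,ds=m-2\beta\log m+o(\log m).\tag{21}$$
In particular $e_m\sim2/m$, $A_m\sim2\log m$, and $A_m-A_l\le C\log(m/l)$.

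Suppose that $\tilde\Lambda=b_0\delta_0+b_1\delta_1+\mu$, with $\mu$ carried by $(0,1)$, has the same spectrum at constant size. It then has the same sequences $D$ and $A$. By (5),
$$b_0\binom m2u_m+b_1D_m+R^\mu_m(D)=1,\qquad b_0\binom m2e_m+b_1A_m+R^\mu_m(A)=m-1.\tag{22}$$
Let $\gamma^\mu_m$ be the rate of decrease associated with $\mu$. By (6), $\gamma^\mu_m=o(m^2)$. Lemma A.1 with $k=\lceil m/2\rceil$, together with (9) and Jensen's inequality, gives
$$0\le R_m^\mu(A)\le C\frac{\gamma^\mu_m}m+C\int\min\Big(\log m,\log\frac2{1-y}\Big)\mu(dy)=C\frac{\gamma^\mu_m}m+o(\log m).\tag{23}$$

We now read (22) at successive orders.

1. By (23), $R_m^\mu(A)=o(m)$. The second equation and (21) give $b_0=1$.
2. By (8), $R^\mu_m(D)\to0$. The first equation and (20) give $\rho+b_1D_\infty=1$, and then $R_m^\mu(D)=O(1/m)$.
3. By Lemma A.1, $R^\mu_m(D)\ge\gamma_m^\mu u_m$. Since $\rho>0$, this forces $\gamma^\mu_m=O(m)$.
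4. By (23), we now have $R^\mu_m(A)=o(\log m)$. The terms of order $\log m$ in the second equation give $b_1=\beta$.

Combining steps 2 and 4,
$$\mathbb E\big[N(T)-1+\beta T\big]=0.$$
By convexity, the function $N(t)-1+\beta t$ is non-negative and non-decreasing. The depth $T$ exceeds any $t<t_*$ with positive probability. So this function vanishes, and $N$ is affine. □

*Proof of (ii).* We use the following result of Song and Vondraček [2010]. If a function on $(0,\infty)$ is positive, non-increasing, log-convex and integrable near 0, then it is the density of the potential measure of a possibly killed subordinator. Applied to $\zeta$, this gives a subordinator $(Y_t)$, sent to $\infty$ when killed, such that
$$\int_0^\infty\mathbb P(Y_t\in ds)\,dt=\zeta(s)\,ds\quad\text{on }[0,\infty).$$
Take $Y$ independent of $\Pi$, and let $\Pi(\infty)$ be the partition with one block. Each restriction of $(\Pi(Y_t))_{t\ge0}$ is a time-homogeneous Markov chain that evolves by mergers. The rate of a merger depends only on the number of blocks and on the numbers of blocks in the merging groups. This process is therefore a Ξ-coalescent [Schweinsberg, 2000]. By the last display, its constant-size spectrum is (1). □
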